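# A Cascade Perspective on Sharp and Wide Local Minima in Equality Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper gives a short, self-contained proof of the theorem of Feng, Zhang and Lavaei that small perturbations cannot drive a constrained gradient flow away from a strong equilibrium. The constraint residual obeys a linear equation, so it can be bounded first and then treated as part of the perturbation. One descent inequality finishes the argument. The proof needs no case analysis, enlarged penalty parameter, linearization or external stability theorem. It covers every positive restoring gain and gives explicit constants. The companion theorem on escape from sharp minima is also proved.**

## I. Introduction

Perturbations are added to first-order methods so that their trajectories leave sharp local minima and remain near wide ones. Feng, Zhang and Lavaei [4] formalize this for equality constraints, using a projected gradient flow with a restoring term of gain $\alpha$. Flows of this type go back to Tanabe [11] and Yamashita [12]; see also [8]. There are two theorems in [4]. The escape theorem follows from a displacement estimate of a few lines. The attraction theorem contains the stability analysis and is the main subject of this paper. We prove both, with their original numbering.

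The proof of attraction in [4] turns the augmented Lagrangian into a strict Lyapunov function on a whole ball. It bounds a cross term using the Lipschitz continuity of the multiplier estimate. It then treats two cases, one by enlarging the penalty parameter and the other by shrinking $\alpha$. Finally, it invokes a perturbation lemma [6, Lemma 9.2].

A second route passes through local exponential stability, which is known for every $\alpha>0$ under the second-order sufficient condition [1, Theorem 5.7]. One computes the Jacobian of the flow, locates its eigenvalues, and adds a robustness theorem; a result of this kind for power networks appears in [3]. Thus the qualitative statement for arbitrary $\alpha$ is not new, although that route confines it to a neighborhood where the linearization is accurate. The linear behavior of the constraint residual also underlies the feedback linearization methods of [2], [13], [7].

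Our observation is that the Lagrangian does not have to decrease on the whole ball. Along a trajectory, the residual stays below an explicit envelope. Whenever the state is large compared with that envelope, one of the two cases of [4] is impossible, and the restoring term is small enough to count as noise. At all other times, the desired bound already holds. This removes the multiplier estimate, both parameter adjustments and the perturbation lemma.

Two ideas are borrowed. Decay outside a ball whose radius is set by the input, and its use in cascades, belong to the theory of input-to-state stability [9], which is applied to gradient flows in [10]. For the unperturbed flow, the fact that the objective decreases once the projected gradient dominates the decaying residual appears in [5].

Section II fixes the model, and Section III solves the equation for the residual. Sections IV and V prove the escape and attraction theorems. Section VI examines the constants on an example, and Section VII concludes.

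## II. The Constrained Gradient Dynamics

Consider the minimization of $f:\mathbb R^n\to\mathbb R$ subject to $g(x)=0$, where $g:\mathbb R^n\to\mathbb R^m$ has Jacobian $J(x)$. Vectors carry the Euclidean norm and matrices the induced norm. We keep the standing assumption of [4].

**Assumption 1.** *The maps $f$ and $g$ are of class $C^2$, and $J(x)$ has rank $m$ at every point.*

Put $J^+=J^T(JJ^T)^{-1}$ and $P=I-J^+J$. The matrix $P$ is the orthogonal projector onto $\ker J$, and

$$JP=0,\qquad PJ^T=0,\qquad JJ^+=I. \tag{1}$$

For $\alpha\ge0$, the unperturbed dynamics is

$$\dot x=U_\alpha(x):=-P(x)\nabla f(x)-\alpha J^+(x)g(x). \tag{2}$$

By (1), $JU_\alpha=-\alpha g$. In particular, every equilibrium is feasible when $\alpha>0$. We place the equilibrium of interest at the origin.

## III. The Constraints under Perturbation

For a locally integrable perturbation $w$, consider

$$\dot x=U_\alpha(x)+w(t). \tag{3}$$

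Solutions are absolutely continuous, and relations involving time derivatives hold almost everywhere. Since $U_\alpha$ is $C^1$, solutions exist locally, are unique, and can be continued as long as they remain bounded.

**Proposition 1.** *Every solution of* (3) *satisfies*

$$g(x(t))=e^{-\alpha(t-t_0)}g(x(t_0))+\int_{t_0}^t e^{-\alpha(t-s)}J(x(s))w(s)\,ds. \tag{4}$$

*Proof.* We have $\frac{d}{dt}g(x)=J\dot x=-\alpha g(x)+Jw$. Multiply by $e^{\alpha t}$ and integrate. □

## IV. Leaving Sharp Local Minima

Let $R$ be the region of attraction of the origin, that is, the set of initial points whose solutions of (2) converge to $0$.

**Definition 1** ([4])**.** *For $\delta,\epsilon>0$, the perturbation $w$ is $(\delta,\epsilon)$-biased over $[0,\infty)$ if each $\tau\ge0$ admits a unit vector $v$ with $\langle w(t),v\rangle\ge\epsilon$ throughout $[\tau,\tau+\delta]$.*

The escape theorem of [4] is the case $S=R$ of the next statement. The proof is the argument of [4] in integrated form, and we claim no new idea for it.

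**Theorem 1.** *Let $S$ be a nonempty bounded set, and put $r=\sup_{x\in S}\|x\|$ and $E=\sup_{\|x\|\le r}\|U_\alpha(x)\|$. Let $w$ be $(\delta,\epsilon)$-biased over $[0,\infty)$ with $\delta(\epsilon-E)>2r$. If a solution of* (3) *has $x(\tau)\in S$, then $x(t)\notin S$ for some $t\in[\tau,\tau+\delta]$.*

*Proof.* Otherwise the solution exists and stays in $S$ on the whole interval, and

$$\delta\epsilon\le\Big\|\int_\tau^{\tau+\delta}w\,dt\Big\|=\Big\|x(\tau+\delta)-x(\tau)-\int_\tau^{\tau+\delta}U_\alpha(x)\,dt\Big\|\le2r+\delta E,$$

contrary to the hypothesis. □

**Remark 1.** There is a reason to allow sets other than $R$. If $\alpha>0$ and $R$ contains an infeasible point $x_0$, then $R$ is unbounded. Indeed, the backward solution of (2) from $x_0$ stays in $R$. If $R$ were bounded, this solution would exist for all negative times, and $g(x(-t))=e^{\alpha t}g(x_0)$ would be bounded, which is absurd. For $\alpha>0$ and $m\ge1$, this applies whenever the origin attracts a full neighborhood. In that situation Theorem 1 should be used with a bounded part of $R$.

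## V. Remaining near Wide Local Minima

Fix a penalty parameter $\beta$, let $\lambda_0=-J^+(0)^T\nabla f(0)$, and write

$$L(x)=f(x)-f(0)+\lambda_0^Tg(x)+\frac\beta2\|g(x)\|^2 .$$

**Definition 2** ([4])**.** *For positive $\gamma_1,\gamma_2,r$, the equilibrium $0$ of* (2) *is $(\gamma_1,\gamma_2,r)$-strong if every point of $B=\{x:\|x\|\le r\}$ satisfies*

$$L(x)\ge\frac{\gamma_1}{2}\|x\|^2, \tag{5}$$

$$\max\big\{\|g(x)\|^2,\ \|P(x)\nabla f(x)\|^2\big\}\ge\gamma_2\|x\|^2. \tag{6}$$

Condition (6) is the either/or condition of [4], because $\nabla f^TP\nabla f=\|P\nabla f\|^2$. Let $M$ be a common upper bound for $\|J\|$, $\|J^+\|$ and $\|\nabla^2L\|$ on the compact ball $B$, and define

$$\gamma=\min\Big\{\alpha,\frac{\gamma_2}{2M}\Big\},\qquad K=\max\Big\{\frac{2M}{\sqrt{\gamma_2}},\ 1+\frac{4\alpha M^3}{\gamma_2}\Big\},\qquad k=K\sqrt{\frac M{\gamma_1}}. \tag{7}$$

The attraction theorem of [4] asserts conclusions (i) and (ii) below for small $\alpha$ and unspecified constants.

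**Theorem 2.** *Let $\alpha>0$ be arbitrary, and let $0$ be a $(\gamma_1,\gamma_2,r)$-strong equilibrium. Put $\theta=1/k$, choose any $\delta\in(0,\gamma\theta r)$, and put $b=k\delta/\gamma$. If $\|x(t_0)\|<\theta r$ and $\|w(t)\|\le\delta$ for $t\ge t_0$, then the solution of* (3) *exists for all $t\ge t_0$ and*

$$\|x(t)\|\le\max\big\{ke^{-\gamma(t-t_0)}\|x(t_0)\|,\ b\big\}. \tag{8}$$

*Hence, if $T\ge0$ is the least number with $ke^{-\gamma T}\|x(t_0)\|\le b$, then*

(i) $\|x(t)\|\le ke^{-\gamma(t-t_0)}\|x(t_0)\|$ *for* $t_0\le t<t_0+T$;

(ii) $\|x(t)\|\le b$ *for* $t\ge t_0+T$.

*Proof.* Since $g(0)=0$, we have $L(0)=0$, and then (5) gives $\nabla L(0)=0$. Therefore, on $B$,

$$\|g(x)\|\le M\|x\|,\qquad\|\nabla L(x)\|\le M\|x\|,\qquad\gamma_1\|x\|^2\le2L(x)\le M\|x\|^2. \tag{9}$$

In particular, $k\ge K\ge1$. Take $t_0=0$ and define the envelope

$$\rho(t)=\max\{e^{-\gamma t}\|x(0)\|,\ \delta/\gamma\},$$

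so that (8) reads $\|x\|\le k\rho$. It suffices to prove this at the end of any interval $[0,t_1]$ on which the solution lies in $B$. Indeed, $k\rho<r$, so the solution then never reaches the boundary of $B$ and exists for all time.

*The residual is controlled by the envelope.* Write (3) as $\dot x=-P\nabla f+d$, where $d=w-\alpha J^+g$. On $[0,t_1]$, formula (4) and $\gamma\le\alpha$ give

$$\|g\|\le M\big(e^{-\alpha t}\|x(0)\|+\delta/\alpha\big)\le2M\rho,\qquad\text{so}\qquad\|d\|\le(\gamma+2\alpha M^2)\rho. \tag{10}$$

*The Lagrangian decays whenever $\|x\|>K\rho$.* At such a time, (7) and (10) give

$$\|g\|<\sqrt{\gamma_2}\,\|x\|,\qquad\|d\|\le\frac{\gamma_2}{2M}\|x\|.$$

The first inequality and (6) force $\|P\nabla f\|^2\ge\gamma_2\|x\|^2$. Also, $P\nabla L=P\nabla f$, because $\nabla L-\nabla f=J^T(\lambda_0+\beta g)$. Using (9), we obtain

$$\dot L=-\|P\nabla f\|^2+\langle\nabla L,d\rangle\le-\frac{\gamma_2}{2}\|x\|^2\le-2\gamma L. \tag{11}$$

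*Integration.* Let $s$ be the last time in $[0,t_1]$ with $\|x(s)\|\le K\rho(s)$. It exists by continuity, since time $0$ qualifies. Then (11) holds on $(s,t_1]$, so

$$\gamma_1\|x(t_1)\|^2\le2L(x(t_1))\le2e^{-2\gamma(t_1-s)}L(x(s))\le MK^2\big(e^{-\gamma(t_1-s)}\rho(s)\big)^2\le MK^2\rho(t_1)^2 .$$

This is $\|x(t_1)\|\le k\rho(t_1)$. □

**Remark 2.** The constants $k$, $\gamma$ and $\theta$ depend only on $\gamma_1$, $\gamma_2$, $M$ and $\alpha$. With these quantities fixed, the admissible initial radius and noise level are both proportional to $r$, which preserves the interpretation of $r$ as a width. As $\alpha\to0$, the constant $k$ stays bounded, so the initial radius $\theta r$ does not shrink to zero.

## VI. An Illustrative Example

Take $f(x)=x_1^2/2$ and $g(x)=x_2$ on $\mathbb R^2$, with $\beta=1$. Then $L(x)=\|x\|^2/2$, and the origin is $(1,\tfrac12,r)$-strong for every $r$. The perturbed system is

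$$\dot x_1=-x_1+w_1,\qquad\dot x_2=-\alpha x_2+w_2 .$$

For $w=0$, the second coordinate decays at exactly the rate $\alpha$. For $w=(0,\delta)$ and $x(0)=0$, it equals $\delta(1-e^{-\alpha t})/\alpha$, so any ultimate bound is at least $\delta/\alpha$. For small $\alpha$, Theorem 2 gives $\gamma=\alpha$ and $b=O(\delta/\alpha)$, and both have the best possible order. In particular, no fixed pair $\delta,b>0$ can serve all small gains.

The second trajectory also explains why $T$ depends on the initial point, as it does in the lemma used by [4]. A solution that starts at the origin and moves at once violates (i) for every $T>0$. If a single $T$ is required for all initial points, then $T=0$ is forced. That reading also follows from (8), with $b$ replaced by $r$.

## VII. Conclusion

Attraction to a strong equilibrium follows from a linear equation for the constraint residual and one descent inequality for the given augmented Lagrangian. Bounding the residual first makes it unnecessary to construct a strict Lyapunov function, and it yields an explicit estimate for every positive restoring gain. Together with the displacement estimate of Section IV, this proves both theorems of [4] from calculus and the basic existence theory of ordinary differential equations.

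## References

[1] A. Allibhoy and J. Cortés. Control-barrier-function-based design of gradient flows for constrained nonlinear programming. *IEEE Transactions on Automatic Control*, 2024. arXiv:2204.01930.

[2] V. Cerone, S. Fosson, S. Pirrera, and D. Regruto. A new framework for constrained optimization via feedback control of Lagrange multipliers. *IEEE Transactions on Automatic Control*, 70(11):7141–7156, 2025.

[3] A. Colot, Y. Chen, B. Cornélusse, J. Cortés, and E. Dall'Anese. Optimal power flow pursuit via feedback-based safe gradient flow. arXiv:2312.12267, 2023.

[4] H. Feng, H. Zhang, and J. Lavaei. A dynamical system perspective for escaping sharp local minima in equality constrained optimization problems. In *IEEE Conference on Decision and Control*, 2020.

[5] F. Feppon, G. Allaire, and C. Dapogny. Null space gradient flows for constrained optimization with applications to shape optimization. *ESAIM: Control, Optimisation and Calculus of Variations*, 26, article 90, 2020.

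[6] H. K. Khalil. *Nonlinear Systems*, third edition. Prentice Hall, 2002.

[7] Z. Ren, L. Wang, H. Su, and G. Shi. Distributed nonlinear equality-constrained optimization via feedback linearization and singular perturbation. arXiv:2607.25193, 2026.

[8] J. Schropp and I. Singer. A dynamical systems approach to constrained minimization. *Numerical Functional Analysis and Optimization*, 21(3–4):537–551, 2000.

[9] E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Transactions on Automatic Control*, 34(4):435–443, 1989.

[10] E. D. Sontag. Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning. arXiv:2108.02632, 2021.

[11] K. Tanabe. A geometric method in nonlinear programming. *Journal of Optimization Theory and Applications*, 30:181–210, 1980.

[12] H. Yamashita. A differential equation approach to nonlinear programming. *Mathematical Programming*, 18:155–168, 1980.

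[13] R. Zhang, A. Raghunathan, J. Shamma, and N. Li. Constrained optimization from a control perspective via feedback linearization. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2503.12665.
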